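# Self-Triggering Can Cost Linearly Many Updates per Agent in Resilient Consensus over Unknown Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper asks how often agents must update in order to reach consensus despite malicious agents. A self-triggered agent cannot be woken by an adversary, which has been regarded as an advantage over event-triggering. We show that the worst-case comparison is the opposite. Consider $(2F+1)$-robust directed networks of unknown topology with at most $n$ nodes, where $F\ge1$ is at most a small constant fraction of $n$. Every safe self-triggered protocol can be forced to make $\Omega(n)$ updates per agent on average before the disagreement decreases, even with randomization and messages of any length. This holds under the $F$-local model. It also holds under the $F$-total model if identities are not authenticated, only the latest message from each neighbor is stored, and the attacker chooses the bounded delays. On undirected networks the bound is $\Omega(n/\log n)$, for protocols that remain safe without robustness. Given a common clock, a known delay bound and initial states in $[0,1]$, a ternary protocol reaches error level $c$ with $O(n\log(2/c))$ self-triggered updates per agent, or with only $O(F\log(2/c))$ event-triggered ones.

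## I. INTRODUCTION

Consensus protocols let networked agents agree on a value by exchanging data with their neighbors. When some agents are compromised, the regular ones must still agree, and must stay within the range of their own initial states. This problem originates in fault-tolerant distributed computing [2]. On incomplete networks, it is usually solved by mean subsequence reduced (MSR) algorithms, under topological conditions such as graph robustness [3], [4].

Agents with limited resources should also act rarely, and there are two standard mechanisms for this [5]. An event-triggered agent reacts when data arrives. A self-triggered agent fixes its next update time in advance, as in the ternary controller of [6]. Both mechanisms have been combined with MSR algorithms [1], [7]–[9].

Matsume, Wang, and Ishii [1] compared the two under attack and argued in favor of self-triggering, since malicious agents can keep an event-triggered agent busy by transmitting often. In their simulations, the self-triggered protocol made about one fifth as many updates, and this number did not grow with the number of attackers. Their theory does not separate the two mechanisms.

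In this paper, we bound the number of updates over all self-triggered protocols. The agents have a common clock and know bounds on the network size ($n$), the adversaries ($F$) and the delays, but they do not know the topology. We treat the $F$-local model. We also treat the $F$-total model with unauthenticated identities, adversarial delays and storage of the latest messages only, which includes the protocols of [1]. For $F\ge1$ up to a small constant fraction of $n$, we prove the following.

1. On $(2F+1)$-robust directed networks, any self-triggered protocol that keeps the regular states in their initial range can be forced to make $\Omega(n)$ updates at each of $\Omega(n)$ agents before the disagreement decreases (Theorem 1).
2. On undirected $(2F+1)$-robust networks, an average of $\Omega(n/\log n)$ updates can be forced if the protocol also keeps this range on nonrobust networks, as MSR algorithms do (Theorem 2).
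3. For initial states in $[0,1]$, a deterministic protocol with ternary data and ternary control reaches error level $c$ on every $(2F+1)$-robust network. It needs $O(n\log(2/c))$ updates per agent if self-triggered, and $O(F\log(2/c))$ if event-triggered (Theorem 3).

Thus, for fixed $F$ and $c$, self-triggering costs $\Theta(n)$ updates per agent on directed networks, while event-triggering costs $O(1)$. The reason is as follows. An agent that hears a new value from only $F$ neighbors must wait for one more to confirm it. We let this confirmation travel along a single long path, while the malicious agents impersonate the rest of a sparse graph containing exponentially many such paths. The regular agents can learn this graph, but not which path is real, so their update times must suit almost all of the paths.

The closest work outside control concerns the sleeping model [10], where one counts the rounds in which a node is awake. Without faults, $O(\log n)$ awake rounds suffice for any problem on a connected undirected graph when messages are unbounded [11]. Lower bounds for fault-free graph problems appear in [12], and fault-tolerant agreement on complete networks is studied in [13], [14]. To our knowledge, no earlier result shows that adversaries force polynomially many updates when messages are unrestricted. Our proofs use two known ideas. One is the wiring together of copies of a protocol [15]. The other is that making all paths of a graph time-respecting can require many time labels, as shown for cliques and planar graphs in [16].

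Section II formulates the problem. Section III proves the lower bounds, and Section IV presents the ternary protocol. Section V compares the two mechanisms, and Section VI concludes.

## II. PROBLEM FORMULATION

### A. Preliminaries on graphs

A network is a directed graph with at most $n$ nodes, which carry distinct indices from $\{1,\dots,n\}$. If $(j,i)$ is an edge, then $j$ can send messages to $i$ and is called a neighbor of $i$. The network is undirected if every edge is present in both directions.

**Definition 1** ([3]). A graph is *$r$-robust* if, for any two disjoint nonempty sets of nodes, one of them contains a node with at least $r$ neighbors outside that set.

We will verify robustness by the following standard test (cf. [3]).

**Lemma 1:** Suppose that a graph contains a complete subgraph, called the core, on at least $4F+1$ nodes. Suppose also that the other nodes can be ordered so that each has at least $2F+1$ neighbors among the core and the earlier nodes. Then the graph is $(2F+1)$-robust.

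**Proof:** Take two disjoint nonempty sets. If both meet the core, the one with the smaller intersection misses at least $2F+1$ core nodes, and any of its core nodes satisfies the definition. Otherwise one set misses the core, and its earliest node satisfies the definition. $\square$

### B. Self- and event-triggered protocols

Agent $i$ has a state $x_i$ with $\dot x_i=u_i$ and $x_i(0)\in[0,1]$. It has one *port* for each neighbor. As in [1], each port has a register that stores the latest message received there. Initially the register holds the neighbor's initial state, which counts as an ordinary message. Messages are broadcast on all outgoing edges. On each edge they arrive in order, with delays in $(0,\tau]$.

The agent acts only at its *updates*, the first of which is at time $0$. At an update it reads all registers, including messages arriving at that instant. It then changes its memory, sets the control $u_i$ to be held until the next update, and may broadcast a message. Finally, it sets a timer $\theta_i\in(0,\infty]$ and may *arm* some ports. The next update occurs when the timer expires or a message arrives at an armed port, and the agent is told the cause.

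**Definition 2.** A protocol is *self-triggered* if it never arms a port, and *event-triggered* otherwise.

The self-triggered protocol of [1] is of this form, and the event-triggered one there keeps all ports armed. We exclude Zeno behavior: whatever a self-triggered agent reads, it makes finitely many updates in any bounded interval.

There are no further restrictions on protocols. An agent knows $n$, $F$, $\tau$, the time and its own index. It may use unlimited memory, messages of any length, and fresh random bits at each update. It is given no information about the graph other than its ports.

### C. Adversarial model and resilient consensus

The nodes are divided into the set $\mathcal R$ of regular agents, which follow the protocol, and the malicious agents. A malicious agent may send any messages at any times, but each message goes out on all of its outgoing edges. The attacker knows the graph, observes the current internal states of the regular agents, and chooses the delays. It does not know future random bits.

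**Definition 3.** We consider two models.

- **(M1)** *$F$-total, anonymous ports.* At most $F$ agents are malicious. Ports are ordered arbitrarily, and an agent is not told which node is behind a port. Neighbors may state their indices in messages.
- **(M2)** *$F$-local, authenticated ports.* Each regular agent has at most $F$ malicious neighbors. Each port is labeled with the true index of the neighbor.

Let $\mathcal S=[\min_{i\in\mathcal R}x_i(0),\max_{i\in\mathcal R}x_i(0)]$, and define the disagreement
$$\Delta(t)=\max_{i,j\in\mathcal R}|x_i(t)-x_j(t)|.$$

**Definition 4.** Resilient consensus at error level $c$ requires two conditions.

1. Safety condition: $x_i(t)\in\mathcal S$ for all $i\in\mathcal R$ and $t\ge0$.
2. Consensus condition: $\limsup_{t\to\infty}\Delta(t)\le c$.

A protocol is *$\delta$-safe* on a class of networks if the safety condition holds with probability at least $1-\delta$ for every network in the class, all initial states and every attack.

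The problem is to determine how many updates the regular agents need for resilient consensus.

## III. SELF-TRIGGERED CONSENSUS PROTOCOLS

### A. Lower bounds on the number of updates

In the following theorems, $\gamma>0$ is an absolute constant, $1\le F\le\gamma n$, and the model is either (M1) or (M2). The phrase "$\Delta\ge1$ until" an event means that $\Delta(t)\ge1$ up to that event, and forever if the event never occurs.

**Theorem 1:** Let a self-triggered protocol be $\delta$-safe on $(2F+1)$-robust directed networks. Then there are such a network with in-degrees at most $4F+2$, initial states in $\{0,1\}$, and an attack with the following property. With probability at least $1-2\delta-2^{-\gamma n}$, we have $\Delta\ge1$ until at least $\gamma n$ regular agents have each made more than $\gamma n$ updates.

**Theorem 2:** Let a self-triggered protocol be $\delta$-safe on all undirected networks. Then there are an undirected $(2F+1)$-robust network, initial states in $\{0,1\}$, and an attack with the following property. With probability at least $1-2\delta-2^{-\gamma n}$, we have $\Delta\ge1$ until the regular agents have made at least $\gamma n^2/\log_2 n$ updates in total.

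Only safety is assumed. The bounds therefore apply to every error level $c<1$, and also to protocols that never stop updating. The two proofs share the constructions of the next two subsections.

### B. A sparse graph with many long paths

Fix $d=2^{28}$ and $\lambda=2^{-13}$. Let $m=2^\ell$ be the largest power of two with $7d^2m\le n$. Since $n\ge1/\gamma$, we may assume that $m$ is large, and in particular that $\ell\ge14$.

By Friedman's theorem [17], [18], for fixed $d\ge3$ and $\epsilon>0$ and all large even $m$, there is a simple $d$-regular graph on $m$ vertices whose adjacency eigenvalues, except the largest, are at most $2\sqrt{d-1}+\epsilon$ in absolute value. Hence we can fix such a graph $X$ with these eigenvalues at most $2\sqrt d=\lambda d$ in absolute value. In particular, $X$ is connected.

Replace each edge of $X$ by two opposite arcs, giving $L=dm$ arcs, and fix an arc $e_*$. A *tour* is an ordering $e_1,\dots,e_L$ of all arcs that forms a closed walk and has $e_L=e_*$.

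**Lemma 2:** (i) There are at least $(d/4)^L$ tours.

(ii) Let $1\le i_1<\dots<i_h\le q$, and let $Y_1,\dots,Y_h$ be sets of at most $\lambda m$ vertices. The number of walks of length $q$ in $X$ that are in $Y_j$ after step $i_j$, for every $j$, is at most $m\,d^q(2\lambda)^{h-1}$.

**Proof:** (i) By the BEST theorem [19], the number of Euler circuits of a connected Eulerian digraph is $\prod_v(\deg^+(v)-1)!$ times the number of spanning arborescences with a given root. So there are at least $((d-1)!)^m$ tours. Moreover, $(d-1)!\ge(d/\mathrm e)^d/d\ge(d/4)^d$.

(ii) This is the usual estimate for expander walks [20]. Let $M$ be the adjacency matrix divided by $d$, and let $\Pi_j$ be the coordinate projection onto $Y_j$. The number of walks equals
$$d^q\,\mathbf 1^T\Pi_1M^{i_2-i_1}\Pi_2\cdots M^{i_h-i_{h-1}}\Pi_h\mathbf 1 .$$
For $s\ge1$, we have $\|M^s-\mathbf 1\mathbf 1^T/m\|\le\lambda$, and so $\|\Pi_jM^s\Pi_{j+1}\|\le2\lambda$. The bound follows since $\|\mathbf 1\|^2=m$. $\square$

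We now build a directed graph $H$ in which tours become simple paths. It has a *station* $s_e$ for each arc $e$, and a *connector* for each pair $(e,f)$ of arcs such that $f$ starts where $e$ ends. For each arc $e$, we add two complete binary trees with $d$ leaves and new internal nodes.

- The *out-tree* of $e$ has the connectors $(e,f)$ as leaves and is oriented away from its root. There is an edge from $s_e$ to the root.
- The *in-tree* of $e$ has the connectors $(f,e)$ as leaves and is oriented toward its root. There is an edge from the root to $s_e$.

As the only exception, the edge into the root of the out-tree of $e_*$ comes from a new node $v_0$ instead of $s_{e_*}$. Then $|H|\le3d^2m$. Every node has at most two predecessors and is adjacent to at most three nodes.

A tour determines a path $P=(v_0,v_1,\dots,v_z)$ in $H$, which visits the stations $s_{e_1},\dots,s_{e_L}=v_z$ in this order. It meets each tree in exactly one branch between the root and a leaf. Hence $P$ is simple, and no edge of $H$ joins two nonconsecutive nodes of $P$.

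### C. The networks and the attack

For each theorem we define two networks. The network $G_0$ does not depend on the tour. The network $G_1$ does, and it is the one that will be attacked. In both cases, $D$ is a set of $F$ new nodes, and $Q$ is a set of new nodes that forms a complete graph in $G_1$.

*1) Directed case.* Let $|Q|=4F+1$, let $Q'\subset Q$ have $F$ nodes, and let $K$ be a set of $2F+1$ new nodes. Call a node of $H$ a *junction* if it has two predecessors.

The network $G_0$ consists of $H$, a complete graph on $Q'\cup D\cup K$, and the following edges.

- Every node of $H$ has all nodes of $K$ as neighbors.
- Every node of $H$ other than $v_0$ has all nodes of $Q'$ as neighbors. It also has $F-1$ neighbors in $D$ if it is a junction, and $F$ otherwise.
- Every node of $K$ has the terminal station $s_{e_*}$ as a neighbor.

By Lemma 1, $G_0$ is $(2F+1)$-robust.

The network $G_1$ has the node set $H\cup D\cup K\cup Q$. The nodes $v_1,\dots,v_z$ and those of $K$ have the same neighbors as in $G_0$. The neighbors of every other node are the nodes of $Q$ other than itself. The malicious set is $D\cup(H\setminus P)$.

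*2) Undirected case.* Ignore the orientation of $H$, and call a node a junction if it has degree three. Let $K=\emptyset$ and $|Q|=|H|+8F$.

The network $G_0$ consists of $H$, $D$ and $Q$. Every node of $H$ is joined to $F$ nodes of $Q$. Every node of $H$ other than $v_0$ is also joined to $F-1$ nodes of $D$ if it is a junction, and to $F$ otherwise.

To obtain $G_1$, make $Q$ complete and add a node $o$. Join $v_0$ to $F+1$ further nodes of $Q$. Join every node of $D\cup\{o\}$ to $2F+1$ nodes of $Q$ and to all nodes of $H\setminus P$. The malicious set is $D\cup\{o\}\cup(H\setminus P)$.

The number of edges leaving $Q$ is $F|H|+2(F+1)^2\le F|Q|$. We assign them to the nodes of $Q$ cyclically and independently of the tour. Then each node of $Q$ has at most $F$ neighbors outside $Q$.

*3) Properties of $G_1$.* In both cases, $G_1$ has at most $2|H|+9F+1\le n$ nodes when $\gamma$ is small. Each $v_j$ with $j\ge1$ has the same ports as in $G_0$. Its neighbors are $F$ nodes of $Q$, exactly $F$ malicious nodes, the node $v_{j-1}$, and otherwise only $v_{j+1}$ or nodes of $K$. The malicious neighbors of a node in $K$ are those in $D$. Thus the malicious set is $F$-local.

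Moreover, $G_1$ is $(2F+1)$-robust. To see this, apply Lemma 1 with the core $Q$ and the order $D$, $o$ (if present), $H\setminus P$, $v_0,\dots,v_z$, $K$. In the directed case, all in-degrees are at most $4F+2$.

The initial state is $1$ on $Q$ and $0$ elsewhere.

*4) The joint system.* We run the following components together, with all delays equal to $\tau$.

- The regular agents of $G_1$, called *real*, run the protocol with their ports in $G_1$. A port from a regular node receives that node's messages. A port from a malicious node $v$ receives the messages of the twin $\bar v$ defined next. The node $o$ is silent.
- For each $v\in H\cup D\cup K$, a *twin* $\bar v$ runs the protocol with index $v$, initial state $0$, and the ports of $v$ in $G_0$. A port from a node of $Q$ receives the messages of that real agent. Any other port receives the messages of the corresponding twin.

Define the times
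$$T_0=0,\qquad T_j=\text{the first update time of }\bar v_j\text{ strictly after }T_{j-1},$$
with $T_j=\infty$ if there is none. The agent $v_j$ uses the same random bits as its twin before $T_j$, and an agent of $K$ does so before $T_z$. All other random bits are independent. Formally, each index has two random tapes. The twin always uses the first, and the real agent switches to the second at the stated time.

**Lemma 3:** Under (M1) or (M2), the real agents form an execution of the protocol on a $(2F+1)$-robust network under an admissible attack. Under the hypothesis of the respective theorem, with probability at least $1-2\delta$, all twins stay at $0$ and all agents of $Q$ stay at $1$.

**Proof:** First consider (M2). The joint system contains three executions.

(a) The real agents form an execution on $G_1$, in which each malicious node broadcasts the messages of its twin.

(b) The twins form an execution on $G_0$, in which the nodes belonging to $Q$ are malicious and broadcast the messages of the real agents. Here all regular agents start at $0$.

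(c) The agents of $Q$ form an execution in which all regular agents start at $1$. In the directed case, the network is the complete graph on $Q$, with no adversary. In the undirected case, it is $G_1$ with all nodes outside $Q$ malicious.

Each malicious set is $F$-local. In each execution, the attacker simulates the remaining components. For this it needs only the bits already drawn by regular agents and fresh bits of its own. In the directed case, the networks in (b) and (c) are $(2F+1)$-robust. Applying $\delta$-safety to (b) and (c) proves the lemma under (M2).

Now consider (M1). In the directed case, (b) and (c) already have at most $F$ malicious nodes. In each of the other executions, choose a set $B$ of $F$ malicious nodes, with $B=D$ in (a), and delete the other malicious nodes. Reattach each port that was fed by a deleted node to a node of $B$ that is not yet a neighbor of that agent. In the undirected case, move the edge in both directions. This is possible because the malicious set was $F$-local.

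In (a), the order used for Lemma 1 still works, because $D$ directly follows $Q$. In each execution, all malicious nodes display the same initial state, so the initial registers are unchanged. It remains to show that $B$ can give every regular agent the same readings as before.

Let $0=t_0<t_1<\cdots$ be the update times of all components of the joint system. The protocol is self-triggered, so just after $t_l$ the attacker knows $t_{l+1}$ and which agents will update then. It also knows what their registers should contain, since all relevant messages were sent by time $t_l$.

Suppose that $r$ of these agents have a port from $b\in B$, and that they should read $\mu_1,\dots,\mu_r$ there. Node $b$ broadcasts $\mu_1,\dots,\mu_r$ in this order, less than $\frac13\min\{\tau,t_{l+1}-t_l\}$ before $t_{l+1}$. The $h$th agent receives exactly the first $h$ of them before $t_{l+1}$. All remaining deliveries are made in order, less than $\frac13\min\{\tau,t_{l+2}-t_{l+1}\}$ after $t_{l+1}$, where a nonexistent $t_{l+2}$ is taken as $\infty$. The delays lie in $(0,\tau]$, the order of messages is preserved, and the $h$th agent reads $\mu_h$. $\square$

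The next lemma shows that the difference between $G_0$ and $G_1$ spreads only along $P$, at the pace set by the timers.

**Lemma 4:** For $j\ge1$, the agent $v_j$ and its twin have the same updates, memory, controls and messages before $T_j$. The same holds for each agent of $K$ before $T_z$.

**Proof:** We use induction over the update times of the joint system. Suppose that $\bar v_j$ updates at a time $t<T_j$. Then $t\le T_{j-1}$ by the definition of $T_j$. By induction, $v_j$ also updates at $t$, with the same memory.

The registers of both contain initial states, which agree, or messages sent strictly before $t$. The ports from $Q$ and from malicious nodes have the same sources for both. The other ports come from $v_{j-1}$, $v_{j+1}$ or $K$. If $j\ge2$, these agents agreed with their twins before $t$, since $t\le T_{j-1}$. If $j=1$, then $t=0$ and nothing has been received. So $v_j$ and $\bar v_j$ read the same data, use the same bits, and act identically.

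The regular neighbors outside $Q$ of an agent in $K$ are $v_z$ and the other agents of $K$. The same argument therefore applies to it at any time $t<T_z$. $\square$

By Lemma 4, a finite $T_j$ is also an update time of the real agent $v_j$. Furthermore, $v_z$ has the same state as its twin up to time $T_z$. With Lemma 3, we conclude that for every tour, with probability at least $1-2\delta$,
$$\Delta(t)\ge1\quad\text{for all } t\le T_z. \tag{1}$$

### D. Counting the updates

For a station $s_e=v_j$, write $T(e)=T_j$. Every station lies on $P$ and is therefore regular. If $T_z<\infty$, then $T(e_1)<\dots<T(e_L)=T_z$.

In each proof, we fix all random tapes, call certain tours *bad*, and show that at most a fraction $2^{-L}$ of the tours are bad. By averaging, some tour is then bad with probability at most $2^{-L}$ over the tapes. We use that tour to define $G_1$. By (1), it then suffices to count the updates made by time $T_z$ when the tour is not bad and $T_z<\infty$.

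**Proof of Theorem 1:** In the directed case, the twins and the agents of $Q$ receive messages only from one another. Their execution thus does not depend on the tour. Let $\kappa=\lambda m/2$, and let $\Theta_e$ be the set of the first $\kappa$ update times of $\bar s_e$, or of all of them if there are fewer. Call a tour bad if $T(e)\in\Theta_e$ for at least $L/2$ arcs $e$.

List the at most $\kappa L$ pairs $(e,t)$ with $t\in\Theta_e$ in nondecreasing order of $t$. Cut the list into at most $L/2$ consecutive blocks of at most $2\kappa$ pairs each. Let $Y_w$ be the set of end vertices of the arcs in block $w$. Then $|Y_w|\le\lambda m$.

A bad tour has positions $i_1<\dots<i_{L/2}$ at which the pairs $(e_{i_j},T(e_{i_j}))$ occur in the list. Their times increase, so their block numbers satisfy $w_1\le\dots\le w_{L/2}$. There are at most $2^L$ choices for the positions and at most $2^L$ for the block numbers. For each choice, the tour is a walk that is in $Y_{w_j}$ after step $i_j$. By Lemma 2, the fraction of bad tours is at most
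$$\frac{4^L\,m\,d^L(2\lambda)^{L/2-1}}{(d/4)^L}=2^{12}\,m\,4^{-L}\le2^{-L}.$$

Suppose that the tour is not bad and $T_z<\infty$. Then for more than $L/2$ arcs $e$, the time $T(e)$ comes after the first $\kappa$ updates of $\bar s_e$. By Lemma 4, each of the corresponding real stations makes more than $\kappa$ updates by time $T_z$. Since $m>n/(14d^2)$, both $L/2$ and $\kappa$ are at least $\gamma n$ for small $\gamma$. $\square$

In the undirected case, the agents of $Q$ hear the path and can report how far the confirmation has traveled. The timers then depend on the tour, but only on the part already traversed.

**Proof of Theorem 2:** Divide the first $N\ell$ arcs of the tour into $N=\lfloor L/\ell\rfloor$ segments of $\ell$ arcs. Let $\sigma_0=0$ and $\sigma_h=T(e_{h\ell})$.

By Lemma 4, every real agent on $P$ after the station $s_{e_{h\ell}}$ agrees with its twin up to and including time $\sigma_h$. Up to that time, we may therefore replace these agents by their twins. The resulting system is specified by the first $h$ segments alone. Hence these segments determine $\sigma_h$ and the timers of all stations just after $\sigma_h$. For $h=0$, the timers do not depend on the tour at all.

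If $\sigma_{h-1}<\infty$, rank all arcs $e$ by the first update time of $s_e$ after $\sigma_{h-1}$, breaking ties in a fixed way. Let $E_h$ consist of the first $\lambda m$ arcs. If $\sigma_{h-1}=\infty$, let $E_h=\emptyset$. Since the protocol is self-triggered, $E_h$ is determined by the timers, and thus by the first $h-1$ segments. Call segment $h$ *fast* if all its arcs lie in $E_h$. Call the tour bad if at least $N/2$ segments are fast.

To count bad tours, first choose the set of fast segments, in at most $2^N$ ways. Then choose the segments in order. Each has at most $d^\ell$ possibilities. By Lemma 2 (ii), applied with the end vertices of $E_h$ at every step, a fast segment has at most
$$m\,d^\ell(2\lambda)^{\ell-1}=d^\ell\,2^{12-11\ell}\le d^\ell\,2^{-10\ell}$$
possibilities. The remaining arcs have at most $d^{L-N\ell}$. Since $N\ell\ge3L/4$, the number of bad tours is at most
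$$2^N\,2^{-5N\ell}\,d^L\le2^{-4N\ell}d^L\le(d/8)^L.$$
By Lemma 2 (i), this is at most a fraction $2^{-L}$ of all tours.

Suppose that the tour is not bad and $T_z<\infty$. A segment $h$ that is not fast contains an arc $e\notin E_h$, and $s_e$ updates at the time $T(e)\in(\sigma_{h-1},\sigma_h]$. By the ranking, all $\lambda m$ stations of $E_h$ also update in this interval. These intervals are disjoint, and more than $N/2$ segments are not fast. So at least $\lambda mN/2$ updates occur by time $T_z$. This is at least $\gamma n^2/\log_2n$ for small $\gamma$. $\square$

We make three remarks on these results. First, under (M2) the attack uses constant delays, so the proofs remain valid if every port stores a complete time-stamped log.

Second, the updates counted in Theorem 1 are also made by the twins, which form an execution on $G_0$. A protocol that reaches an error level $c<1$ thus pays the linear cost even in a network whose regular agents agree from the start.

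Third, our constant $\gamma$ is very small, but the construction also gives a square-root bound with moderate constants. Take for $X$ a single vertex with $d$ loops, where $d\ge8$ is a power of two. The directed network $G_1$ then has at most $3d^2+7F+2$ nodes. The times $T(e)$, if finite, determine the tour. Hence at most $(d/8)^d$ of the at least $(d/4)^d$ tours have every $T(e)$ among the first $d/8$ updates of its station. With probability at least $1-2\delta-2^{-d}$, we obtain $\Delta\ge1$ until some regular agent has made more than $d/8$ updates.

## IV. EVENT-TRIGGERED CONSENSUS PROTOCOL

We now give a protocol that can be run with either mechanism. It halves the disagreement in phases. Its rule of relaying a value heard from $F+1$ neighbors comes from reliable broadcast [21], [22]. Halving by midpoints is also a known technique [23], [24].

Let $0<c<1$ and $p=\lceil\log_2(1/c)\rceil$. Phase $k\in\{0,\dots,p-1\}$ is the interval $[t_k,t_{k+1})$, where now $t_k=kn\tau$. Agent $i$ keeps a target $y_i$, initially $x_i(0)$, and an integer $g_{ij}$ for each port $j$, initially $0$. To *announce* an integer means to broadcast its residue modulo $3$ as a symbol in $\{-1,0,1\}$. Any other register content is read as $0$.

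**Algorithm 1** (phase $k$ for agent $i\in\mathcal R$, with $u_i=0$)

1. At time $t_k$, set $g_i=\lfloor2^ky_i+1/2\rfloor$ and announce $g_i$.
2. At time $t_k+\tau$, replace each $g_{ij}$ by the integer in $\{2g_{ij}-1,2g_{ij},2g_{ij}+1\}$ that is congruent to the register. Port $j$ *supports* $g_{ij}$ for the rest of the phase.
3. At each later update, if the register of port $j$ is congruent to one of $g_{ij}\pm1$, then the port also supports that integer.
4. The first time that $F+1$ ports support a common integer $g\in\{g_i-1,g_i+1\}$, announce $g$ and set $y_i=2^{-k}(g_i+g)/2$. If both integers qualify, take the smaller. This step is executed at most once per phase.

At time $t_p$, the agent sets $u_i=\operatorname{sign}(y_i-x_i)$ and moves to $y_i$. It stops there with one more update. The two versions differ only in when step 3 is executed.

- *Self-triggered rule.* The agent updates at $t_k+r\tau$ for $r=0,\dots,n-1$.
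- *Event-triggered rule.* The timer is used for steps 1 and 2. At step 2, the agent arms the ports with $g_{ij}=g_i$. A port is disarmed after its first arrival. All ports are disarmed at step 4 and at the end of the phase.

**Theorem 3:** Let $F\ge0$, and let each regular agent have at most $F$ malicious neighbors. Ports may be anonymous. With either rule, Algorithm 1 satisfies the safety condition on every network. On every $(2F+1)$-robust network, $\Delta(t)\le c$ for $t\ge pn\tau+1$, and each regular agent broadcasts at most $2p$ ternary symbols. On such networks, each regular agent makes at most $np+2$ updates with the self-triggered rule, and at most $(2F+3)p+2$ with the event-triggered rule.

**Proof:** We first check the decoding. Throughout phase $k$, we have $|2^ky_j-g_j|\le1/2$ for a regular agent $j$. Its next value of $g_j$ therefore lies in $\{2g_j-1,2g_j,2g_j+1\}$. In phase $0$, we have $g_j\in\{0,1\}$.

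The first announcement of $j$ in phase $k$ arrives by $t_k+\tau$, after all its earlier messages. Its second announcement, if any, arrives strictly later than $t_k+\tau$. By induction on $k$, step 2 yields $g_{ij}=g_j$. It follows that a regular port supports only integers that the neighbor announced in the current phase.

*1) Safety condition.* An integer announced in step 4 was announced earlier in the phase by a regular neighbor. By induction, it equals $g_j$ for some regular agent $j$. The new target of $i$ is the rounding boundary between $g_i$ and $g_j$. It thus lies between the targets that $i$ and $j$ had at time $t_k$. Hence all targets stay in $\mathcal S$. Since $x_i$ moves only from $x_i(0)$ toward $y_i$, it also stays in $\mathcal S$.

*2) Consensus condition.* We show by induction that at time $t_k$, all regular targets lie in an interval $2^{-k}[a,a+1]$ with $a$ an integer. This is true for $k=0$. If it holds for $k$, then regular agents announce only $a$ and $a+1$ in phase $k$.

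Let $U_r$ be the set of regular agents that have not announced $a$ by time $t_k+r\tau$. Define $V_r$ in the same way for $a+1$. These sets are disjoint, and they can only shrink as $r$ grows.

Suppose that both are nonempty for some $r\le n-2$. By robustness, one of them, say $U_r$, contains an agent $i$ with $2F+1$ neighbors outside it. At least $F+1$ of these neighbors are regular and have announced $a$. Note that $g_i=a+1$ and that $i$ has not executed step 4.

Under either rule, $i$ notices these announcements by time $t_k+(r+1)\tau$, unless it has executed step 4 by then. Indeed, first announcements are read in step 2. A second announcement of $a$ comes from a neighbor with $g_j=a+1=g_i$, so it is read at the next scheduled update or arrives at an armed port. Hence $i\notin U_{r+1}$.

Thus $|U_r|+|V_r|$ decreases at each step while both sets are nonempty. It is at most $n$ initially, so one of $U_{n-1}$ and $V_{n-1}$ is empty.

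If all regular agents have announced $a$, then each either has $g_i=a$ or has moved its target to the midpoint of the interval. All targets then lie in the lower half. In the other case, they all lie in the upper half. This completes the induction. After $p$ phases, the targets differ by at most $2^{-p}\le c$, and each agent reaches its target within one time unit.

*3) Number of updates.* There are at most two broadcasts per phase. The self-triggered rule makes $n$ updates per phase.

The event-triggered rule makes two timed updates per phase. Malicious ports cause at most $F$ more, since each is disarmed after one arrival. An arrival at an armed regular port makes that port support the member of $\{a,a+1\}$ other than $g_i$. After $F+1$ such arrivals, step 4 disarms all ports. The total is at most $2F+3$ per phase, and the final motion adds two updates. $\square$

## V. COMPARISON BETWEEN THE TWO APPROACHES

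Table I collects the results for fixed $F$ and a fixed error level $c\in(0,1)$. The lower bounds hold for the average over the agents, and the upper bounds hold for every regular agent.

**Table I.** Worst-case number of updates per agent on $(2F+1)$-robust networks of unknown topology, under (M1) or (M2).

| Setting | Self-triggered | Event-triggered |
|---|---|---|
| Directed, $F\ge1$ | $\Theta(n)$ | $O(1)$ |
| Undirected, $F\ge1$, safe on all undirected networks | $\Omega(n/\log n)$ and $O(n)$ | $O(1)$ |
| Undirected, $F=0$ | $O(\log n)$ | $O(1)$ |

The entry $O(\log n)$ follows from [11]. An awake round of that algorithm is simulated by two updates: one broadcasts the outgoing messages, tagged with the round number and recipients, and the other reads the registers $\tau$ time units later. Comparing the last two rows, we see that tolerating a single malicious agent under (M1) raises the cost of self-triggering from logarithmic to almost linear.

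These results do not contradict the simulations in [1]. The event-triggered protocol there keeps every port armed, so the attacker can cause any number of updates. Theorem 3 shows that disarming ports removes this weakness. Theorems 1 and 2 show that giving up event-triggering altogether has an unavoidable worst-case cost.

## VI. CONCLUSION

We have shown that, under (M1) or (M2) and for a fixed error level, self-triggered resilient consensus requires $\Theta(n)$ updates per agent on robust directed networks of unknown topology. The upper bound is attained by a deterministic ternary protocol, whose event-triggered version needs a number of updates independent of $n$.

Our lower bounds do not cover known topologies, or the $F$-total model with authenticated ports. The logarithmic gap for undirected networks and the optimal dependence on $c$ also remain open.
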